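# Non-stationary Stochastic Optimization under Every Monotone Variation Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential minimization of convex costs that change over time, given noisy gradients or noisy function values. The existing theory fixes one measure of change, such as the $L_{p,q}$-variation of Chen, Wang and Wang, and designs a policy for it. We treat all measures that are monotone in the pointwise changes $|f_{t+1}(x)-f_t(x)|$ at once. For smooth and strongly convex costs, we characterize the minimax regret under every such measure and attain it with a single policy that knows neither the measure nor the budget. The result holds up to logarithmic factors and a small slack in the regularity constants. It rests on a lower bound around every individual cost sequence, which applies even to policies holding a forecast of each future change, at each action, with small relative error. For general convex costs with function value feedback, one policy is near-optimal under every separable measure. In particular, the optimal rate under $L_{p,q}$-variation in that setting is $\sqrt T+TV^{p/(3p+d)}$.

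## 1 Introduction

In non-stationary stochastic optimization, a decision maker faces unknown convex costs $f=(f_1,\dots,f_T)$ on a convex body $\mathcal X\subseteq\mathbb R^d$. In round $t$, a policy $\pi$ chooses $x_t\in\mathcal X$ and sees a noisy gradient or a noisy value of $f_t$ at $x_t$. With $x_t^*$ a minimizer of $f_t$, the regret is
$$R^\pi(f)=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

Sublinear regret requires a limit on the changes $\Delta_tf=f_{t+1}-f_t$. Besbes, Gur and Zeevi (2015) bounded $\sum_t\|\Delta_tf\|_\infty$. To account for changes that affect few actions or few rounds, Chen, Wang and Wang (2019) instead required
$$\mathrm{Var}_{p,q}(f)=\Big(\frac1T\sum_{t<T}\|\Delta_tf\|_p^q\Big)^{1/q}\le V.$$
For smooth and strongly convex costs, they found the optimal rates $TV^{2p/(4p+d)}$ with gradient feedback and $TV^{2p/(6p+d)}$ with value feedback. Their policy is tuned to $p$ and $V$, and they give qualitative advice on choosing $p$.

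This raises a broader question. Knowledge of where and when the costs change can take many forms besides an $L_{p,q}$ bound. What is the optimal regret under each of them, and must the policy be designed anew each time? We study this for the following class of measures.

**Definition 1.1.** A functional $\Phi$ on cost sequences is a *monotone variation measure* if
$$|\Delta_tg(x)|\le|\Delta_tf(x)|\ \text{ for all }t,x\qquad\Longrightarrow\qquad\Phi(g)\le\Phi(f).$$

No convexity, homogeneity or invariance is assumed. The definition covers $\mathrm{Var}_{p,q}$ with arbitrary weights in space and time, mixed norms taken in either order, the number of switches, and the volume of the region that changes. It is closed under sums, maxima and minima.

### 1.1 A motivating example: pricing with a calendar

Let $x$ be a price and $-f_t(x)$ the expected revenue. A retailer may know that a competitor's promotion in a given week affects only prices near the competitor's, and that demand otherwise drifts slowly. Such knowledge is a *calendar* of bounds $|\Delta_tf(x)|\le E_t(x)$, and every calendar defines a monotone measure. The retailer might even have a *forecast* of each $\Delta_tf(x)$, with its sign, correct up to a small relative error.

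A restrictive calendar can make the optimal regret much smaller. We show that the retailer obtains this smaller order of regret without being told the calendar. A forecast with fixed relative error does not improve the order either.

### 1.2 Results and techniques

**Main result (informal).** *For smooth and strongly convex costs and each type of feedback, there are one policy and one explicit quantity $\mathfrak C(f)$ with the following properties. The policy has regret $\widetilde O(\mathfrak C(f))$ on every sequence $f$. For every monotone $\Phi$ and every $V$, the minimax regret over $\{\Phi\le V\}$ is $\widetilde\Theta\big(\sup_{\Phi(f)\le V}\mathfrak C(f)\big)$.*

The second statement involves a small slack in the regularity constants, made precise in Theorem 3.3. The proof has three ingredients.

1. **Hard instances that follow a given sequence.** The usual lower bounds switch between two functions at a fixed place on a regular schedule. A general measure may leave no budget for that. We start from an arbitrary $f$ and hide a random sign each time its minimizer enters a new cell of a grid.

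2. **Gates driven by the costs.** Each perturbation must be inserted and later removed, using at every point only a small fraction of the change that $f$ makes there. We multiply a bump by smooth functions of $f_t(x)-f_s(x)$, where $s$ is the round just before or just after the visit to the cell. This enforces the pointwise constraint and leaves no residue. A fixed linear tilt moves most minimizers away from the places where a gate is closed.

3. **Restarts triggered by audits.** The policy holds an incumbent action and tests it at random times on all scales. The cost of its restarts is charged to movement of the minimizer, so changes that leave the minimizer in place do not enter the bound.

### 1.3 Related work

**Unknown variation budgets.** Wang (2022) removed the need to know $V$ for $\mathrm{Var}_{\infty,1}$ with value feedback, and gave a reduction from stationary regret that extends to general convex costs. That work builds on Wei and Luo (2021). Randomly scheduled checks on several scales go back to Auer, Gajane and Ortner (2019). Suk and Kpotufe (2022) charge restarts only to changes of the best arm. Our policy uses these ideas. Liu et al. (2025) give tuned rates for switches, sup-norm variation and path length. These works establish optimality for particular measures of change.

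**Sequence-dependent bounds.** Huang and Wang (2023) observe entire sample losses, and bound the regret through a segmentation of the sequence into nearly stationary pieces. Our $\mathfrak C$ is a relative of their segmentation, and the first inequality in (1) below is their notion of closeness. Jacobsen and Orabona (2024) study general norms on comparator sequences in online learning. The main new step here is a lower bound that respects an arbitrary constraint on the place and time of the changes. We know of no earlier optimality result for all monotone measures.

**Local minimax theory.** Lower bounds around one stationary problem were developed by Zhu et al. (2016) and Duchi and Ruan (2021). Theorem 3.2 is a non-stationary counterpart. It uses Assouad's method (see Tsybakov, 2009) and the standard device of a random partition (e.g., Bartal, 1996).

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(z,r)$ for a closed ball, and $[T]=\{1,\dots,T\}$, with $T\ge2$. The $L_p$ norms are normalized by volume. The *gap* of an action is $\Gamma_t(x)=f_t(x)-f_t(x_t^*)$.

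Positive constants $c,C$ depend only on $d$, the noise level and the constants in (A1)–(A5) below. In the theorems they do not depend on $T$, $f$, $\Phi$ or $V$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log T$.

Section 2 gives the model and Section 3 the results and policies. Section 4 proves the upper bound, and Section 5 lists open questions. The remaining proofs are in the appendices.

## 2 Problem formulation

The sequence $f$ is fixed in advance. A policy may use past feedback and its own randomness. We consider two types of feedback, indexed by $k$:

- *Noisy gradient feedback* ($k=1$): $Y_t=\nabla f_t(x_t)+\zeta_t$, with $\zeta_t$ i.i.d. $N(0,\sigma^2I_d)$.
- *Noisy function value feedback* ($k=2$): $Y_t=f_t(x_t)+\zeta_t$, with $\zeta_t$ i.i.d. $N(0,\sigma^2)$.

Here $\sigma>0$. The costs are convex and differentiable, and we use the following conditions.

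- **(A1)** $\mathcal X$ has diameter at most $D$ and contains a known ball $\mathbb B(x_0,r_0)$.
- **(A2)** $|f_t|\le H$ and $\|\nabla f_t\|\le H$ on $\mathcal X$.
- **(A3)** $\mathbb B(x_t^*,\nu)\subseteq\mathcal X$.
- **(A4)** $\nabla f_t$ is $L$-Lipschitz.
- **(A5)** $f_t$ is $M$-strongly convex.

Condition (A1) is always in force. Shrinking $\mathbb B(x_0,r_0)$ toward a point gives the following fact.

> **(G)** For $x\in\mathcal X$ and $0<\ell\le D$, the set $\mathcal X\cap\mathbb B(x,\ell)$ contains a ball of radius $\ell r_0/D$.

For $\lambda\in[1,2]$, let $\mathcal S_\lambda$ be the class of functions satisfying (A2)–(A5) with constants $\lambda H,\ \nu/\lambda,\ \lambda L,\ M/\lambda$. For a set $\mathcal F$ of sequences, write
$$R^\pi(\mathcal F)=\sup_{f\in\mathcal F}R^\pi(f),\qquad R^*(\mathcal F)=\inf_\pi R^\pi(\mathcal F).$$
The policy in the infimum may depend on $\mathcal F$ in any way.

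## 3 Main results

Reaching accuracy $\epsilon$ on a fixed cost takes about $\epsilon^{-k}$ rounds. We count the rounds at which the minimizer has not stayed in place for that long.

**Definition 3.1.** Let $\rho(s,t)=\|x_s^*-x_t^*\|^2$. A round $t\in[T]$ is *$\epsilon$-unsettled* if $t\le\epsilon^{-k}$, or if $\rho(s,t)>\epsilon$ for some round $s$ with $t-\epsilon^{-k}\le s<t$. Let $W(\epsilon)$ be the number of such rounds, and set
$$\mathfrak C(f)=\sup_{0<\epsilon\le1}\epsilon\,W(\epsilon),\qquad \mathfrak C(\mathcal F)=\sup_{f\in\mathcal F}\mathfrak C(f).$$

We always have $T^{1-1/k}\le\mathfrak C(f)\le T$. For the first inequality, take $\epsilon=T^{-1/k}$.

**Theorem 3.1 (Upper bound for every sequence).** *For each type of feedback, the polynomial-time policy $\hat\pi$ of Section 3.1 satisfies*
$$R^{\hat\pi}(f)\le C\log^6T\cdot\mathfrak C(f)$$
*for every $f$ obeying (A2)–(A5). Condition (A3) may be weakened to $\nabla f_t(x_t^*)=0$.*

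For the lower bound, let $\mathcal N_\eta(f)$ be the set of sequences $g$ such that

- $|\Delta_tg(x)-\Delta_tf(x)|\le\eta\,|\Delta_tf(x)|$ for all $t$ and $x$;
- each $g_t-f_t$ has values and gradients bounded by $\eta$, and has an $\eta$-Lipschitz gradient.

Thus $f$ is a forecast of $g$ whose changes have relative error at most $\eta$.

**Theorem 3.2 (Lower bound around every sequence).** *There is a constant $\eta_0>0$ such that, for each type of feedback, every $f$ obeying (A2)–(A5), and $0<\eta\le\eta_0$,*
$$R^*(\mathcal N_\eta(f))\ge c\,\eta^6\,\mathfrak C(f).$$

**Theorem 3.3 (Optimality under every monotone measure).** *Let $\Phi$ be any monotone variation measure and $V$ any budget. Put $\mathcal F_\lambda=\{f\in\mathcal S_\lambda^T:\Phi(f)\le V\}$, and suppose $\mathcal F_1\neq\emptyset$. Run $\hat\pi$ with the constants of $\mathcal S_2$.*

*(a) For all $1\le\lambda<\lambda'\le2$,*
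$$\frac{c}{\log^6T}\,R^{\hat\pi}(\mathcal F_\lambda)\ \le\ \mathfrak C(\mathcal F_\lambda)\ \le\ \frac{C}{(\lambda'-\lambda)^6}\,R^*(\mathcal F_{\lambda'}).$$

*(b) For every $\gamma\in(0,1)$, and all $\lambda\in[1,2]$ outside a set of Lebesgue measure at most $\gamma$,*
$$R^{\hat\pi}(\mathcal F_\lambda)\le C\gamma^{-6}\log^{12}T\cdot R^*(\mathcal F_\lambda).$$

**Remark 3.1 (The slack).** In (a), the measure and the budget are the same on both sides. Only the regularity constants differ, and $\lambda'-\lambda$ may be of order $1/\log T$ at a polylogarithmic cost. In (b) the classes are identical, and the exceptional set may depend on $\Phi$, $V$ and $T$. Theorem 3.4 and Corollary 3.1 below have no exceptional set.

**Remark 3.2 (The value of a forecast).** Let $f\in\mathcal S_1^T$ and let $\eta$ be small. Every $g\in\mathcal N_{\eta/3}(f)$ lies in $\mathcal S_2^T$ and satisfies $\mathcal N_{\eta/3}(g)\subseteq\mathcal N_\eta(f)$. Applying Theorems 3.1 and 3.2 at each such $g$ gives
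$$R^{\hat\pi}(\mathcal N_{\eta/3}(f))\le C\eta^{-6}\log^6T\cdot R^*(\mathcal N_\eta(f)).$$
The policy on the left never sees the forecast. By contrast, exact knowledge of the sequence gives zero regret.

### 3.1 Policies

Let $J=\lceil\log_2T\rceil$, $m_0=J$, and $K=C_0(J+1)$ for a large constant $C_0$. For levels $i=0,\dots,J$, define
$$\epsilon_i=2^{-i},\qquad m_i=m_0\epsilon_i^{-k},\qquad n_i=(J+2)m_i,\qquad b_i=n_i\epsilon_i,\qquad\tau_i=K\epsilon_i.$$
Then $b_i\le b_{i+1}\le2b_i$. The *lane* of round $t$ is $t\bmod(J+2)$. Any $n_i$ consecutive rounds contain $m_i$ rounds of each lane.

> **Meta-policy $\hat\pi$.** Start with level $j=0$ and incumbent $y=x_0$. Repeat the following *stage* until round $T$.
>
> 1. Reserve the next $n_j$ rounds. For each $i\le j$, divide them into consecutive *level-$i$ blocks* of length $n_i$.
> 2. Select each level-$i$ block independently with probability $b_i/b_j$. In lane $i$ of a selected block, run a level-$i$ audit of $y$.
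> 3. In lane $J+1$, run a new copy of the level-$j$ sub-policy, called the *search*. In all other rounds, play $y$.
> 4. If an audit raises an alarm at the end of its block, end the stage at once and reset $j=0$, $y=x_0$.
> 5. If the reserved rounds pass without an alarm, replace $y$ by the average of the search's actions and increase $j$ by one.

Since $n_J>T$, the level never exceeds $J$. The sub-policy is projected gradient descent. For value feedback it uses the estimator of Flaxman, Kalai and McMahan (2005).

> **Level-$i$ sub-policy.** Start at $z_1=x_0$. For $r=1,\dots,m_i$:
>
> 1. If $k=1$, play $z_r$ and let $\hat g_r$ be the feedback.
> 2. If $k=2$, draw $w_r$ uniformly from the unit sphere and play $(1-\sqrt{\epsilon_i})z_r+\sqrt{\epsilon_i}(x_0+r_0w_r)$. From the feedback $Y$, form $\hat g_r=dYw_r/(r_0\sqrt{\epsilon_i})$.
> 3. Let $z_{r+1}$ be the projection of $z_r-\frac2{Mr}\hat g_r$ onto $\mathcal X$.

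> **Level-$i$ audit of $y$** ($m_i$ rounds).
>
> - If $k=1$, always play $y$. Raise an alarm if the average feedback has norm above $2L\sqrt{2\tau_i/M}$.
> - If $k=2$, start a new copy of the level-$i$ sub-policy. In each round draw a fair sign $\iota_t$. Play $y$ if $\iota_t=1$, and otherwise advance the copy by one step. Raise an alarm if $\frac2{m_i}\sum_t\iota_tY_t>2\tau_i$.

### 3.2 Extension to general convex function sequences

Let $\mathcal K$ be the class of convex differentiable functions satisfying only (A2). Let $\mathfrak C_\infty$ be given by Definition 3.1 with $k=2$ and $\rho(s,t)=\|f_s-f_t\|_\infty$.

A *monotone norm* $\|\cdot\|_X$ is a seminorm on bounded Borel functions on $\mathcal X$ that is positive on indicators of balls in $\mathcal X$ and satisfies $\|g\|_X\le\|h\|_X$ whenever $|g|\le|h|$. A measure is *separable* if
$$\Phi(f)=\varphi\big(\|\Delta_1f\|_X,\dots,\|\Delta_{T-1}f\|_X\big)$$
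for some monotone norm and some coordinatewise nondecreasing $\varphi$.

For this class we use the same meta-policy and audit, with $m_0=(d+J)^{16}$. The sub-policy is the algorithm of Bubeck, Eldan and Lee (2017), as described in Appendix A.

**Theorem 3.4 (General convex sequences).** *With value feedback, this policy satisfies $R^{\hat\pi}(f)\le C\log^{21}T\cdot\mathfrak C_\infty(f)$ for all $f\in\mathcal K^T$. For every separable $\Phi$ and every nonempty $\mathcal F=\{f\in\mathcal K^T:\Phi(f)\le V\}$,*
$$R^*(\mathcal F)\ge c\,\mathfrak C_\infty(\mathcal F),\qquad\text{and hence}\qquad R^{\hat\pi}(\mathcal F)\le C\log^{21}T\cdot R^*(\mathcal F).$$

### 3.3 Explicit rates

These theorems reduce the calculation of a minimax rate to a deterministic count. To illustrate, fix an interior point $z$ of $\mathcal X$. In the strongly convex case, suppose that some $f_0\in\mathcal S_1$ is minimized at $z$, and work in $\mathcal S_\lambda$ for any fixed $\lambda\in(1,2]$. In the next statement, constants may also depend on $\lambda,z,X,p,q$.

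**Corollary 3.1.** *Let $0<V\le1$. The policy $\hat\pi$ attains each of the following minimax rates.*

*(a) Suppose $\|\mathbf 1_{\mathbb B}\|_X\ge cr^\omega$ for all balls $\mathbb B\subseteq\mathcal X$ of radius $r$, and $\|\mathbf 1_{\mathbb B}\|_X\le Cr^\omega$ for those centered at $z$. Let $\Phi(f)=(T^{-1}\sum_t\|\Delta_tf\|_X^q)^{1/q}$ with $0<q\le\infty$, and put $\bar q=\min\{q,1\}$. The minimax regret is*
$$\widetilde\Theta\Big(T^{1-1/k}+T\,V^{\bar q/(k+a\bar q)}\Big),$$
*where $a=1+\omega/2$ for $\mathcal S_\lambda$ with either feedback, and $a=1+\omega$ for $\mathcal K$ with value feedback.*

*(b) Let $\Phi(f)=\big\|(T^{-1}\sum_t|\Delta_tf|^q)^{1/q}\big\|_p$ with $1\le q\le p\le\infty$ and $q<\infty$. If $T\ge CV^{-2q}$, the minimax regret for $\mathcal S_\lambda$ is $\widetilde\Theta\big(TV^{1/(k+1+d/(2q))}\big)$.*

**Remark 3.3 (Comparing with Chen, Wang and Wang).** Take $X=L_p$, so that $\omega=d/p$, and let $q\ge1$. Part (a) recovers their two exponents with no knowledge of $p$, $q$ or $V$. It also gives the rate $\sqrt T+TV^{p/(3p+d)}$ for general convex costs with value feedback, a case they left open.

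**Remark 3.4 (Order of the norms).** Part (b) concerns a non-separable measure, and the hard instances we use for it travel across the domain. There the exponent depends on $q$ and not on $p$. For $p=\infty$ and $q=1$, it shows that moving the supremum outside the sum in the budget of Besbes, Gur and Zeevi brings back the full curse of dimensionality of $L_1$-variation.

## 4 Proof of Theorem 3.1

We prove the upper bound of Theorem 3.4 at the same time. In both settings there is a constant $\kappa\ge1$ with
$$\Gamma_t(y)\le\kappa\big(\Gamma_s(y)+\rho(s,t)\big),\qquad\rho(s,s')\le4\max\{\rho(s,t),\rho(s',t)\}.\tag{1}$$
For strongly convex costs, the first inequality follows from
$$\tfrac M2\|y-x_t^*\|^2\le\Gamma_t(y)\le\tfrac L2\|y-x_t^*\|^2.$$
For general convex costs it holds with $\kappa=2$. The second follows from the triangle inequality.

Set $f_t=f_T$ for $t>T$. An interval of rounds is *$i$-stable* if $\rho(s,t)\le\epsilon_i$ for all $s,t$ in it. We take $C_0$ large enough that $K\ge\max\{2H,4\kappa\}$. In particular, all gaps are at most $\tau_0$.

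### 4.1 Regret against stationary benchmarks

The following consequence of standard results is proved in Appendix A.

**Lemma 4.1.** *There is a constant $A\ge1$, independent of $C_0$, with the following property. If the level-$i$ sub-policy is run on a fixed set $P$ of at most $m_i$ rounds, then for every $u\in\mathcal X$,*
$$\mathbb E\sum_{t\in P}\Gamma_t(x_t)\le A\Big(\sum_{t\in P}\Gamma_t(u)+m_i\epsilon_i\Big).$$

If $P$ lies in an $i$-stable interval with first round $s$, we may take $u=x_s^*$. By (1),
$$\mathbb E\sum_{t\in P}\Gamma_t(x_t)\le A(\kappa+1)m_i\epsilon_i.\tag{2}$$

Call a level-$j$ stage *unlucky* if its reserved rounds are $j$-stable and its search, run to completion, has an average action $y'$ with $\Gamma_s(y')>\tau_j/(4\kappa)$. Here $s$ is the first round of the stage. When the reserved rounds are $j$-stable, convexity, (1) and (2) give
$$\mathbb E\,\Gamma_s(y')\le\kappa\big(A(\kappa+1)+1\big)\epsilon_j.$$
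For large $C_0$, Markov's inequality therefore yields
$$\Pr[\text{a stage is unlucky}\mid\text{history at its start}]\le\frac1{4(J+1)}.\tag{3}$$

### 4.2 Analysis of the audits

Let $B\ge1$ be a large constant, independent of $C_0$. A level-$i$ block is *costly* if $\Gamma_t(y)>B\tau_i$ for some $t$ in it. An alarm from a level-$i$ block is *false* if $\Gamma_t(y)\le\tau_i$ throughout the block.

**Lemma 4.2.** *An audit run to completion raises a false alarm with probability at most $T^{-3}$. On a costly $i$-stable block of level $i$, it raises an alarm with probability at least $1/2$.*

*Proof.* Drop the index $i$, and note that $m\tau^k\ge KJ$.

*Gradient feedback.* Let $h=L\sqrt{2\tau/M}$. For large $C_0$, the average noise has norm at most $h$ except with probability $T^{-3}$. If $\Gamma_t(y)\le\tau$, then $\|\nabla f_t(y)\|\le L\|y-x_t^*\|\le h$. This proves the first claim.

Now suppose the block is stable and $\Gamma_s(y)>B\tau$ for one of its rounds. Then $v=y-x_s^*$ has $\|v\|>\sqrt{2B\tau/L}$. For every $t$ in the block, strong convexity gives
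$$\frac{\langle\nabla f_t(y),v\rangle}{\|v\|}\ge M\|v\|-\|\nabla f_t(x_s^*)\|\ge M\sqrt{2B\tau/L}-L\sqrt\epsilon>3h,$$
provided $B$ is large. This proves the second claim.

*Value feedback.* Let $x_t'$ be the copy's next action, drawn before $\iota_t$. Given the past and $x_t'$, the variable $2\iota_tY_t$ has mean $\Gamma_t(y)-\Gamma_t(x_t')$ and is sub-Gaussian with a constant parameter. By Azuma's inequality, the audit statistic is within $\tau$ of
$$\frac1m\sum_t\big(\Gamma_t(y)-\Gamma_t(x_t')\big),$$
except with probability $2e^{-cm\tau^2}\le T^{-3}$. Gaps are nonnegative, so the first claim follows.

On a costly stable block, (1) gives $\Gamma_t(y)>B\tau/\kappa-\epsilon\ge4\tau$ for all $t$, provided $B\ge5\kappa$. Conditionally on the signs, the copy runs on a fixed set of rounds. Hence (2) gives
$$\mathbb E\sum_t\Gamma_t(x_t')=2\,\mathbb E\sum_{t:\,\iota_t=-1}\Gamma_t(x_t')\le2A(\kappa+1)m\epsilon\le m\tau/4.$$
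With probability at least $3/4$, the average of $\Gamma_t(x_t')$ is thus at most $\tau$. The alarm has probability at least $3/4-T^{-3}\ge1/2$. ∎

### 4.3 Analysis of the restarting procedure

**Lemma 4.3.** *Suppose $[T]$ contains $N$ disjoint intervals that are not $i$-stable and have lengths in $[n_i,5n_i]$. Then $Nb_i\le6n_0\,\mathfrak C(f)$. Also, $b_i\le6n_0\,\mathfrak C(f)$ whenever $n_i\le T$.*

*Proof.* Put $\epsilon'=(6n_i)^{-1/k}=\epsilon_i(6n_0)^{-1/k}$. Since $n_0\ge3$, we have $\epsilon_i/(6n_0)\le\epsilon'\le\epsilon_i/4$.

Take any of the intervals except the last. Each of the next $n_i$ rounds has the whole interval in its look-back window of length $6n_i$. By the second inequality in (1), these rounds are $\epsilon'$-unsettled. So are the first $n_i$ rounds of the horizon.

These $N$ sets of rounds are disjoint subsets of $[T]$, because each interval has length at least $n_i$. Therefore $Nn_i\le W(\epsilon')\le\mathfrak C(f)/\epsilon'$. The second claim uses only the first $n_i$ rounds. ∎

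Let $Z$ be the sum of $b_j$ over all stages that begin, where $j$ is the level of the stage.

**Lemma 4.4.** $\mathbb EZ\le CJ^2n_0\,\mathfrak C(f)$.

*Proof.* Call the stages between two successive resets a *cycle*. Give each cycle the weight $b_j$, where $j$ is its final level. Then $Z$ is at most $J+1$ times the total weight.

The last cycle has weight at most $12n_0\mathfrak C(f)$. This is clear if $j=0$. Otherwise $n_{j-1}\le T$, and Lemma 4.3 applies.

At most $T$ audits begin, and $b_J\le2Tn_0$. By Lemma 4.2, the cycles ended by false alarms have expected total weight at most $n_0$.

In every other cycle, the final stage contains a round $t$ with $\Gamma_t(y)>\tau_j$. This forces $j\ge1$. Let $I$ consist of the rounds played in the last two stages, so that $n_{j-1}\le|I|\le5n_{j-1}$. There are two cases.

- *$I$ is not $(j-1)$-stable.* By Lemma 4.3, such cycles have total weight at most $12n_0\mathfrak C(f)$ for each $j$.
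- *$I$ is $(j-1)$-stable.* Its first round $s$ satisfies
$$\Gamma_s(y)>\tau_j/\kappa-\epsilon_{j-1}\ge\tau_{j-1}/(4\kappa).$$
So the stage that produced $y$ was unlucky. By (3) and $b_j\le2b_{j-1}$, such cycles have expected total weight at most $\mathbb EZ/(2(J+1))$.

Altogether $\mathbb EZ\le CJ^2n_0\mathfrak C(f)+\frac12\mathbb EZ$. Since $Z$ is bounded, the lemma follows. ∎

### 4.4 Completing the proof

Condition on the history at the start of a stage with level $j$ and incumbent $y$. Let $E$ be the set of rounds actually played in the stage.

The search and the audits use disjoint rounds and independent randomness. We may imagine that they all run to completion, and then cut the stage at the first alarm or at round $T$. An audit raises its alarm only after its last round. Thus the number of rounds played by any one of these procedures is determined by the others.

We can therefore condition on the selections, on the other procedures and on the signs $\iota_t$, and apply Lemma 4.1 with $u=y$. Gradient audits simply play $y$. For value audits at level $i$, the terms $m_i\epsilon_i\le b_i$ have expected sum at most
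$$\frac{n_j}{n_i}\cdot\frac{b_i}{b_j}\cdot b_i=b_j,$$
because $b_i^2/n_i=n_0$ for all $i$ when $k=2$. Consequently,
$$\mathbb E\sum_{t\in E}\Gamma_t(x_t)\le A\,\mathbb E\sum_{t\in E}\Gamma_t(y)+A(J+2)b_j.\tag{4}$$

Since $\Gamma_t(y)\le B\tau_0$,
$$\Gamma_t(y)\le B\tau_j+\sum_{i=1}^j2B\tau_i\,\mathbf 1\{\Gamma_t(y)>B\tau_i\}.$$
Let $N_i$ be the number of costly level-$i$ blocks that meet $E$. Summing over $t$ gives
$$\sum_{t\in E}\Gamma_t(y)\le BKb_j+2BK\sum_{i=1}^jb_iN_i.\tag{5}$$

At most one of these $N_i$ blocks is not contained in $E$. Let $U_i$ count the level-$i$ blocks that are contained in $E$ and are not $i$-stable. The remaining blocks are costly and stable.

Which blocks are costly and stable is determined at the start of the stage. By Lemma 4.2, each is independently selected and raises an alarm with probability at least $b_i/(2b_j)$. The stage cannot continue past the first such alarm. Hence
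$$\mathbb EN_i\le1+\mathbb EU_i+2b_j/b_i.$$
By (4) and (5), the conditional regret of the stage is at most $CK\big(Jb_j+\sum_ib_i\,\mathbb EU_i\big)$.

For each $i$, the blocks counted by $U_i$ in different stages are disjoint. By Lemma 4.3, the sum of $b_iU_i$ over all stages is at most $6n_0\mathfrak C(f)$ on every sample path. Summing over stages and using Lemma 4.4,
$$R^{\hat\pi}(f)\le CKJ\big(\mathbb EZ+n_0\mathfrak C(f)\big)\le CJ^5m_0\,\mathfrak C(f).$$
The choice $m_0=J$ proves Theorem 3.1. The choice $m_0=(d+J)^{16}$, with $\mathfrak C_\infty$ in place of $\mathfrak C$, proves the upper bound in Theorem 3.4. ∎

## 5 Concluding remarks and open questions

For smooth and strongly convex costs, a monotone variation measure affects the order of the regret only through the movements of the minimizer that it permits. One policy serves all such measures.

We have not optimized the powers of $\log T$ and $\eta$, and we do not know whether the exceptional set in Theorem 3.3(b) can be removed. For general convex costs, our results cover value feedback and separable measures. Non-separable measures need a different argument, since the gates use up curvature. Gradient feedback for general convex costs is not settled here.

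## Appendix A. Proof of Lemma 4.1

Drop the index $i$ and number the rounds of $P$ by $r=1,\dots,l$, where $l\le m$. Note that $m\epsilon=m_0\epsilon^{1-k}$ and $1+\log m\le CJ$.

**Strongly convex costs.** For $k=2$, the divergence theorem shows that $\mathbb E[\hat g_r\mid z_r]$ is the average of $\nabla f_r$ over the ball $(1-\sqrt\epsilon)z_r+\sqrt\epsilon\,\mathbb B(x_0,r_0)$. This ball lies in $\mathcal X$ and within distance $D\sqrt\epsilon$ of $z_r$. So for both types of feedback,
$$\|\mathbb E[\hat g_r\mid z_r]-\nabla f_r(z_r)\|\le LD\sqrt\epsilon,\qquad\mathbb E\|\hat g_r\|^2\le C\epsilon^{1-k}.$$
Strong convexity and Young's inequality give
$$f_r(z_r)-f_r(u)\le\langle\mathbb E[\hat g_r\mid z_r],z_r-u\rangle-\tfrac M4\|z_r-u\|^2+L^2D^2\epsilon/M.$$
As in Hazan, Agarwal and Kale (2007), the update satisfies
$$\langle\hat g_r,z_r-u\rangle\le\tfrac{Mr}4\big(\|z_r-u\|^2-\|z_{r+1}-u\|^2\big)+\tfrac1{Mr}\|\hat g_r\|^2.$$
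On summing, the squared distances telescope to a nonpositive term. Hence
$$\mathbb E\sum_r\big(f_r(z_r)-f_r(u)\big)\le C\epsilon^{1-k}(1+\log m)+Cm\epsilon\le Cm\epsilon.$$
The action played is within $D\sqrt\epsilon$ of $z_r$, so its gap is at most $\frac{2L}M\Gamma_r(z_r)+LD^2\epsilon$. The claim follows.

**General convex costs.** We use Theorem 1 of Bubeck, Eldan and Lee (2017). For a convex body in $\mathbb R^d$ and a horizon $m>d$, it provides an algorithm that observes only the losses it incurs. Against any convex losses with values in $[0,1]$, its regret to the best fixed action is at most $Cd^{9.5}\log^{7.5}(m)\sqrt m$, with probability at least $1-1/m$.

Let $H'=H+\sigma\sqrt{6\log m}$. Feed this algorithm $(Y+H')/(2H')$, clipped to $[0,1]$. With probability at least $1-2/m^2$, all noise variables are at most $H'-H$ in absolute value. Conditionally on such noise values, the algorithm faces the fixed convex losses $(f_r+\zeta_r+H')/(2H')$. Pad them with constant losses up to horizon $m$.

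The exceptional events contribute at most $6H$ to the expected regret. Thus the expected regret to $u$ is at most
$$C\log^8(m)\sqrt m\le C\sqrt{m_0m}=Cm\epsilon.\qquad∎$$

## Appendix B. Proof of Theorem 3.2

### B.1 From regret to testing

**Lemma B.1.** *Let $g^\xi$ be cost sequences indexed by a finite vector of signs $\xi$. Let $G\subseteq[T]$ and $\Lambda>0$. Suppose that each $t\in G$ is assigned a coordinate such that, whenever $\xi$ and $\xi'$ differ in exactly that coordinate:*

1. *at every action, the gaps of $g_t^\xi$ and $g_t^{\xi'}$ sum to at least $\Lambda$;*
2. *$\sum_{s<t}D_s^2\le\sigma^2$, where $D_s$ is the supremum over actions of the distance between the two mean feedbacks in round $s$.*

*Then every policy has regret at least $|G|\Lambda/4$ on some $g^\xi$.*

*Proof.* By the chain rule, the two laws of $x_t$ have Kullback–Leibler divergence at most $\sum_{s<t}D_s^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their common part has mass at least $1/2$. The two expected gaps therefore sum to at least $\Lambda/2$. Average over uniform $\xi$ and sum over $t\in G$. ∎

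Fix $f$, $\epsilon\in(0,1]$ and $\eta\le\eta_0=\min\{1,M/2\}$. Put $\delta=\sqrt\epsilon$ and $n=\epsilon^{-k}$. We use three parameters,
$$\theta=c_1\eta,\qquad\alpha=c_2\theta,\qquad\beta=c_3\eta\alpha^2,$$
where the constants $c_1,c_2,c_3\le1$ are chosen sufficiently small in this order.

### B.2 Dividing the path of the minimizer

Partition $\mathbb R^d$ into half-open cubes of side $\delta/\sqrt d$, with a uniformly random shift. A fixed point is within $\delta/(4d^{3/2})$ of the boundary of its cube with probability at most $1/2$. We can therefore fix a shift and a set $G_0$ of at least $W(\epsilon)/2$ unsettled rounds whose minimizers are at least this far from the boundary.

A *visit* is a maximal interval $I=[a,b]$ of rounds whose minimizers lie in one cube. Its set of *neighbors* is $\partial I=\{a-1,b+1\}\cap[T]$. Cubes have diameter $\delta$, so Definition 3.1 implies
$$t-a+1\le n\qquad\text{for }t\in G_0\cap I.\tag{6}$$

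For a given visit, put $z=x_a^*$ and $\Omega=\mathcal X\cap\mathbb B(z,4\delta)$. For $s\in\partial I$, put $R_s=\delta+\|x_s^*-z\|$. This scale allows for large jumps into or out of the cube. Each gradient vanishes at its own minimizer, so for $t\in I$, $s\in\partial I$ and $x\in\Omega$,
$$\|\nabla(f_t-f_s)(x)\|\le L\|x-x_t^*\|+L\|x-x_s^*\|\le9LR_s.\tag{7}$$

If also $t\in G_0$, then $\|x_t^*-x_s^*\|\ge\delta/(4d^{3/2})$, since $x_s^*$ is outside the cube. Hence $R_s\le2\delta+\|x_t^*-x_s^*\|\le9d^{3/2}\|x_t^*-x_s^*\|$, and strong convexity gives
$$\|\nabla(f_t-f_s)(x_t^*)\|=\|\nabla f_s(x_t^*)\|\ge M\|x_t^*-x_s^*\|\ge cR_s.\tag{8}$$

### B.3 The gated perturbation

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$ and $\psi(r)=1$ for $|r|\ge1$. Fix a smooth $\chi:\mathbb R^d\to\mathbb R$ with $\chi(w)=\langle e_1,w\rangle$ for $\|w\|\le2$ and $\chi(w)=0$ for $\|w\|\ge3$. For $t\in I\cup\partial I$, define
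$$u_t^I(x)=\beta\delta^2\,\chi\Big(\frac{x-z}\delta\Big)\prod_{s\in\partial I}\psi\Big(\frac{f_t(x)-f_s(x)}{\alpha\delta R_s}\Big).$$
The factors involving $\psi$ are the *gates*. There are at most two, and they make $u_t^I\equiv0$ for $t\in\partial I$.

Given a vector $v$ with $\|v\|\le\theta\delta$, and one sign $\xi_I$ for each visit, set
$$g_t^\xi(x)=f_t(x)-\langle v,x-x_0\rangle+\xi_Iu_t^I(x)\qquad(t\in I).$$

**Lemma B.2.** *Every $g^\xi$ belongs to $\mathcal N_\eta(f)$. Moreover, for $t\in I$,*
$$|u_t^I|\le C\beta\delta^2,\qquad\|\nabla u_t^I\|\le C\beta\delta/\alpha.\tag{9}$$

*Proof.* Let $t\in I$. By (7), each gate has gradient at most $C/(\alpha\delta)$ on $\Omega$. Since $R_s\ge\delta$ and $\alpha\le1$, this gradient is Lipschitz on $\Omega$ with constant
$$C\Big(\frac{9LR_s}{\alpha\delta R_s}\Big)^2+C\,\frac{2L}{\alpha\delta R_s}\le\frac C{(\alpha\delta)^2}.$$
The factor involving $\chi$ obeys the same bounds and vanishes outside $\mathbb B(z,3\delta)$. The product rule gives (9). It also shows that $\nabla u_t^I$ is Lipschitz on $\mathcal X$ with constant $C\beta/\alpha^2=Cc_3\eta$.

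The tilt has size at most $\theta D$ and gradient at most $\theta$. For small $c_1$ and $c_3$, this verifies the second condition in the definition of $\mathcal N_\eta(f)$.

For the first condition, fix $x$. The value $u_t^I(x)$ depends on $t$ only through the number $f_t(x)$. This dependence is Lipschitz with constant at most $\sum_{s\in\partial I}C\beta\delta^2/(\alpha\delta R_s)\le C\beta/\alpha\le\eta/2$. Thus
$$|u_{t+1}^I(x)-u_t^I(x)|\le\tfrac\eta2|\Delta_tf(x)|\qquad\text{whenever }t,t+1\in I\cup\partial I.$$
This handles steps within a visit. If $t$ ends a visit $I$ and $t+1$ begins a visit $I'$, then $u_{t+1}^I=u_t^{I'}=0$. Hence
$$\Delta_tg^\xi-\Delta_tf=\xi_I(u_{t+1}^I-u_t^I)+\xi_{I'}(u_{t+1}^{I'}-u_t^{I'}),$$
which is at most $\eta|\Delta_tf|$ in absolute value at every point. ∎

### B.4 Choosing the tilt

Let $y_t(v)$ minimize $f_t-\langle v,\cdot\rangle$ on $\mathcal X$. Strong convexity gives $\|y_t(v)-x_t^*\|\le\theta\delta/M$. Choose $c_1$ so that
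$$\theta/M+\theta/(9L)<\min\{\nu,1\}.\tag{10}$$
Then $y_t(v)$ is an interior point, and $\nabla f_t(y_t(v))=v$.

**Lemma B.3.** *There are $v\in\mathbb B(0,\theta\delta)$ and $G\subseteq G_0$ with $|G|\ge|G_0|/2$ such that, for every visit $I$, every $t\in G\cap I$ and every $s\in\partial I$,*
$$|(f_t-f_s)(y_t(v))|\ge2\alpha\delta R_s.\tag{11}$$

*Proof.* Fix $t\in G_0\cap I$ and $s\in\partial I$. Write $h=f_t-f_s$, $w=\nabla h(x_t^*)$ and $e=w/\|w\|$. Suppose $v$ and $v+re$ both lie in $\mathbb B(0,\theta\delta)$, with $r>0$. Let $y$ and $y'$ be the corresponding minimizers. By (A4) and (A5),
$$\|y'-y\|\ge r/L,\qquad r\langle e,y'-y\rangle\ge M\|y'-y\|^2.$$
Together these give $\langle e,y'-y\rangle\ge(M/L)\|y'-y\|$.

On the segment $[y,y']$ we have $\|\nabla h-w\|\le2L\theta\delta/M$. By (8), this is at most $M\|w\|/(2L)$ for small $c_1$. Therefore
$$h(y')-h(y)\ge\frac{M\|w\|}{2L}\|y'-y\|\ge cR_sr.$$

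On each line parallel to $e$, the vectors $v$ that violate (11) thus form a set of length at most $C\alpha\delta$. For uniform $v\in\mathbb B(0,\theta\delta)$, Fubini's theorem bounds the probability of a violation by $C\alpha/\theta=Cc_2\le1/4$. There are at most two neighbors, so each $t\in G_0$ satisfies all its conditions with probability at least $1/2$. Some $v$ therefore works for half of $G_0$. ∎

### B.5 Completing the proof

Fix this $v$, and let $t\in G\cap I$. Write $y=y_t(v)$ and $F=f_t-\langle v,\cdot-x_0\rangle$.

By (10), the ball $\mathbb B(y,\alpha\delta/(9L))$ lies in $\mathcal X\cap\mathbb B(z,2\delta)$. By (7) and (11), all gates equal one on this ball. So on it we have $u_t^I(x)=\beta\delta\langle e_1,x-z\rangle$.

For small $c_3$ we have $\beta\le\alpha/9$, and the ball contains the points $y\mp(\beta\delta/L)e_1$. Evaluating at these points, and using $\nabla F(y)=0$ and (A4), gives
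$$\min_{\mathcal X}(F\pm u_t^I)\le F(y)\pm u_t^I(y)-\frac{\beta^2\delta^2}{2L}.$$
The two functions $F\pm u_t^I$ sum to $2F\ge2F(y)$. Their gaps therefore sum to at least $\beta^2\epsilon/L$ at every action. This is condition 1 of Lemma B.1 for the coordinate $\xi_I$.

By (6), this sign affects at most $n$ rounds before $t$. By (9), the sum in condition 2 is at most
$$Cn(\beta\delta/\alpha)^2=C\beta^2/\alpha^2\quad(k=1),\qquad Cn(\beta\delta^2)^2=C\beta^2\quad(k=2).$$
Both are at most $\sigma^2$ for small $c_3$. Lemmas B.1–B.3 now give
$$R^*(\mathcal N_\eta(f))\ge\frac{\beta^2}{16L}\,\epsilon W(\epsilon)=c\,\eta^6\,\epsilon W(\epsilon).$$
Taking the supremum over $\epsilon$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3.3

**(a)** The left inequality is Theorem 3.1. For the right one, let $f\in\mathcal F_\lambda$ and $\eta=c(\lambda'-\lambda)$. For $g\in\mathcal N_\eta(f)$, put $g'=g/(1+\eta)$. Then $|\Delta_tg'|\le|\Delta_tf|$ pointwise, so $\Phi(g')\le V$.

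Each $g_t'$ is strongly convex with constant $(M/\lambda-\eta)/(1+\eta)$. It satisfies (A2) and (A4) with constants $\lambda H+\eta$ and $\lambda L+\eta$. Its minimizer is within $2\eta/M$ of $x_t^*$. For small $c$, it follows that $g'\in\mathcal F_{\lambda'}$.

Multiplying the feedback from $g'$ by $1+\eta$ gives feedback from $g$ with noise level $(1+\eta)\sigma$. This can be simulated from noise level $\sigma$ by adding independent noise. By Theorem 3.2, with the constants of $\mathcal S_2$,
$$R^*(\mathcal F_{\lambda'})\ge\frac{R^*(\mathcal N_\eta(f))}{1+\eta}\ge c(\lambda'-\lambda)^6\,\mathfrak C(f).$$

**(b)** The function $\ell(\lambda)=\log_2\mathfrak C(\mathcal F_\lambda)$ is nondecreasing, with values in $[0,\log_2T]$. For $h=\gamma/(1+\log_2T)$,
$$\int_{1+h}^2\big(\ell(\lambda)-\ell(\lambda-h)\big)\,d\lambda\le h\log_2T.$$
Outside a set of measure at most $h+h\log_2T=\gamma$, we therefore have $\lambda\ge1+h$ and $\mathfrak C(\mathcal F_\lambda)\le2\mathfrak C(\mathcal F_{\lambda-h})$. For such $\lambda$, part (a) gives $\mathfrak C(\mathcal F_\lambda)\le Ch^{-6}R^*(\mathcal F_\lambda)$. Now apply Theorem 3.1. ∎

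## Appendix D. Proof of Theorem 3.4

Only the lower bound remains. Fix $f\in\mathcal F$ and $\epsilon\in(0,1]$.

Suppose first that some difference $f_t-f_s$ has sup-norm above $\epsilon$. Among such differences, let $h$ have the least $X$-norm. Since $h$ is $2H$-Lipschitz, (G) gives a ball $\mathbb B(z,3r)\subseteq\mathcal X$ on which $|h|\ge\epsilon/2$, with $r=c\epsilon\le\epsilon$. In particular $\|h\|_X>0$.

For $|\mu|\le1/2$, let $F_\mu$ be the convolution of
$$c_1\max\{\|x-z\|,\ r+\mu\langle e_1,x-z\rangle\}$$
with a smooth probability density supported in $\mathbb B(0,r/100)$. For a small constant $c_1$, we have $F_\mu\in\mathcal K$. The maximum does not depend on $\mu$ outside $\mathbb B(z,2r)$. Hence
$$|F_\mu-F_{\mu'}|\le2c_1r\,|\mu-\mu'|\,\mathbf 1_{\mathbb B(z,3r)}\le|\mu-\mu'|\,|h|.\tag{12}$$

We have $F_\mu+F_{-\mu}\ge2c_1r$ everywhere. Evaluating at $z-\operatorname{sign}(\mu)\,re_1/2$ gives $\min F_\mu\le c_1r(1.01-|\mu|/2)$. Thus, for $|\mu|\ge1/4$, the gaps of $F_\mu$ and $F_{-\mu}$ sum to at least $c_1r/5$.

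For $U\in[0,1)$ and signs $\xi_0,\xi_1,\dots$, define
$$S_t=U+\sum_{s<t}\frac{\|\Delta_sf\|_X}{\|h\|_X},\qquad\mu_t=\xi_{\lfloor S_t\rfloor}\operatorname{dist}(S_t,\mathbb Z),\qquad g_t^\xi=F_{\mu_t}.$$
The number $\mu_t$ is a 1-Lipschitz function of $S_t$. By (12), $\|\Delta_tg^\xi\|_X\le\|\Delta_tf\|_X$, so $g^\xi\in\mathcal F$.

If no difference has sup-norm above $\epsilon$, use the same functions $F_\mu$ with $z=x_0$, and set $S_t=U$. Then $g^\xi$ is constant in time and again lies in $\mathcal F$.

Averaging over uniform $U$, we can fix $U$ so that at least half of the $\epsilon$-unsettled rounds have $|\mu_t|\ge1/4$. For such a round, either $t\le\epsilon^{-2}$, or $S_t-S_s\ge1$ for some $s\ge t-\epsilon^{-2}$, by the minimality of $h$. In both cases the sign $\xi_{\lfloor S_t\rfloor}$ affects at most $\epsilon^{-2}$ earlier rounds.

In each of those rounds, flipping the sign changes the mean feedback by at most $2c_1\epsilon$. For $c_1\le\sigma/2$, Lemma B.1 gives $R^*(\mathcal F)\ge c\,\epsilon W(\epsilon)$. Take the supremum over $\epsilon$ and $f$. ∎

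## Appendix E. Proof of Corollary 3.1

In the general convex case, $\mathfrak C$ stands for $\mathfrak C_\infty$.

**Upper bound in (a).** We first show that
$$\rho(s,t)>\epsilon\quad\Longrightarrow\quad\|f_t-f_s\|_X\ge c\epsilon^a.\tag{13}$$
This is a version of the affinity lemmas of Chen, Wang and Wang. For general convex costs, it follows from the ball found at the start of Appendix D.

For strongly convex costs, let $h=f_t-f_s$ and $R=\|x_s^*-x_t^*\|>\sqrt\epsilon$. Then $h(x_s^*)-h(x_t^*)\ge cR^2$, so $|h|\ge cR^2/2$ at one of the two minimizers. Within distance $R$ of that point, $\|\nabla h\|\le CR$. By (G), $|h|$ is at least a constant times $R^2$ on a ball of radius proportional to $R$. This gives (13).

For an unsettled round $t>\epsilon^{-k}$, (13) and the subadditivity of $x\mapsto x^{\bar q}$ imply
$$\sum_{t-\epsilon^{-k}\le s<t}\|\Delta_sf\|_X^{\bar q}\ge c\epsilon^{a\bar q}.$$
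Each $s$ occurs in at most $\epsilon^{-k}$ such sums, and $\sum_s\|\Delta_sf\|_X^{\bar q}\le TV^{\bar q}$. Hence
$$W(\epsilon)\le\min\big\{T,\ \epsilon^{-k}+CTV^{\bar q}\epsilon^{-k-a\bar q}\big\}.$$
Multiplying by $\epsilon$ and maximizing gives $\mathfrak C(f)\le T^{1-1/k}+CTV^{\bar q/(k+a\bar q)}$. Apply Theorem 3.1 or Theorem 3.4.

**Lower bound in (a).** Every sequence has $\mathfrak C\ge T^{1-1/k}$, so we need only the second term. Let $\lambda_0=(1+\lambda)/2$, $\mu\in[0,1/2]$, and let $\epsilon$ be small.

For general convex costs, use the functions $F_\mu$ of Appendix D, centered at $z$. For strongly convex costs, use
$$F_\mu(x)=f_0(x)+c_1\mu\,\epsilon\,\chi\big((x-z)/\sqrt\epsilon\big),$$
which belongs to $\mathcal S_{\lambda_0}$ for small $c_1$. In both cases $\|F_\mu-F_{\mu'}\|_X\le C|\mu-\mu'|\epsilon^a$.

The value of $\rho$ between $F_0$ and $F_{1/2}$ is at least $c\epsilon$. In the first case, compare their minimum values. In the second, use $\|\nabla F_{1/2}(z)\|=c_1\sqrt\epsilon/2$.

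Let $n=\lceil\epsilon^{-k}\rceil$, and let $\mu_t$ alternate between $0$ and $1/2$ at rounds $1,n+1,2n+1,\dots$. Between these rounds, interpolate linearly if $q\ge1$, and keep $\mu_t$ constant if $q<1$. Then $f_t=F_{\mu_t}$ satisfies $\Phi(f)\le C\epsilon^{a+k/\bar q}$.

Every $2n$ consecutive rounds contain both extreme values of $\mu$. So all rounds are $c\epsilon$-unsettled, and $\mathfrak C(f)\ge c\epsilon T$. Take $\epsilon=cV^{\bar q/(k+a\bar q)}$. Apply Theorem 3.3(a) to the pair $(\lambda_0,\lambda)$, or apply Theorem 3.4.

**Part (b).** Since $p\ge q$, we have $\Phi\ge\mathrm{Var}_{q,q}$. The upper bound follows from (a) with $X=L_q$. The condition on $T$ makes the term $T^{1-1/k}$ negligible.

For the lower bound, let $\epsilon=cV^{1/(k+1+d/(2q))}$. Choose $N\asymp\epsilon^{-d/2}$ points $z_l$ in a small fixed ball around $z$, such that the balls $\mathbb B(z_l,3\sqrt\epsilon)$ are disjoint. Divide the horizon into $N$ nearly equal parts.

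In part $l$, use the linearly interpolated sequence above, with center $z_l$ and base function $f_0-\langle\nabla f_0(z_l),\cdot-x_0\rangle$. This base function is minimized at $z_l$. If the fixed ball and $c_1$ are small enough, all costs lie in $\mathcal S_{\lambda_0}$.

Each action is affected by the bump in at most one part. Each transition between parts changes the cost by at most $C$. So for every $x$,
$$\frac1T\sum_t|\Delta_tf(x)|^q\le C\Big(\frac{\epsilon^{(k+1)q}}N+\frac NT\Big)\le C\epsilon^{(k+1)q+d/2}\le V^q,$$
where the middle inequality uses $T\ge CV^{-2q}$.

The same condition makes each part at least $4n$ rounds long. Hence at least half of all rounds are $c\epsilon$-unsettled, and $\mathfrak C(f)\ge c\epsilon T$. Theorem 3.3(a) completes the proof. ∎
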